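\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ep}{\varepsilon}
\newcommand{\cop}{\mathcal{COP}(p)}
\newcommand{\cp}{\mathcal{CP}(p)}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An exponential lower bound on the degree of new complementarity equations for the cone of copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complementary pairs $(X,U)$ of copositive and completely positive $p\times p$ matrices form a manifold of codimension $p(p+1)/2$, but they satisfy only $p$ independent bi-linear identities, $(XU)_{gg}=0$. Kostyukova described this manifold near a non-degenerate pair by bi-linear equations with polynomially many auxiliary variables.

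We show that there is no global description of comparable size. For an absolute constant $c>0$ and all sufficiently large $p$, every polynomial of degree at most $2^{cp}$ that vanishes at all non-degenerate pairs lies in the ideal generated by the $p$ bi-linear identities. The least degree of a new identity is $2^{\Theta(p)}$. An exponential lower bound also holds for the number of auxiliary variables in a single bi-linear system that is valid at all such pairs and, for generic $X$, says more than these $p$ identities.
\end{abstract}

\noindent{\bf AMS classification:} 90C25, 90C33, 90C46, 14P10

\section{Introduction}\label{S-1}

Primal and dual solutions of a linear problem over a proper cone $\mathcal K\subset\R^n$ with zero duality gap give a point of the complementarity set
$$\mathcal C(\mathcal K)=\{(x,s)\in\mathcal K\times\mathcal K^*:\ x^\top s=0\}.$$
This set is an $n$-dimensional manifold in $\R^{2n}$ \cite{RNPA}. One therefore looks for $n$ independent equations that hold on it, in order to turn the optimality conditions into a square system. For symmetric cones, bi-linear equations suffice \cite{RNPA,GT}.

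For the cones $\cop$ and $\cp$ of copositive and completely positive matrices we have $n=p(p+1)/2$. Every complementary pair $(X,U)$ satisfies
\begin{equation}\label{mu}
\mu_g(X,U):=(XU)_{gg}=0,\qquad g=1,\dots,p
\end{equation}
(see \cite{GT,SBBJS}), and by a result of Gowda and Tao \cite{GT} the space of bi-linear identities has dimension $p$. Kostyukova \cite{K} concluded that functions of other types have to be sought. Near a pair satisfying three non-degeneracy conditions, her Assumptions j)--jjj), she described the complementarity set by a system
\begin{equation}\label{lift}
\Omega(X)W=0,\qquad U=LW,\qquad W\in\R^m,
\end{equation}
with linear maps $\Omega$ and $L$, and with $m\le n^2$. The system changes with the pair. This leaves open the question from which \cite{K} starts: which equations beyond (\ref{mu}) hold on the whole complementarity set?

We prove that for large $p$ there are none until the degree is exponential. More precisely, for an absolute constant $c>0$ and all sufficiently large $p$, a polynomial of degree at most $2^{cp}$ that vanishes at all pairs satisfying Assumptions j)--jjj) belongs to the ideal $(\mu_1,\dots,\mu_p)$. There is an explicit identity of degree $3+(p-2)2^{p-3}$ outside this ideal, so the result is sharp up to the value of $c$. We deduce that a system (\ref{lift}) that is solvable at all these pairs, and has $m+1\le2^{cp}$, adds nothing to (\ref{mu}) for generic $X$.

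The closest earlier result is the bi-linear case \cite{GT}; we know of no result that determines the identities of higher degree. For $p=5$, Pfeffer and Samper \cite{PS} found a hypersurface of degree $3900$ in the algebraic boundary of $\cp$. That hypersurface concerns equations in $U$ alone, and it does not exclude simple equations in $X$ and $U$ together, as (\ref{mu}) shows.

As in \cite{HA}, we sort copositive matrices by the supports of their zeros. Matrices with of the order of $p^2$ independent zeros are known from work on the cp-rank \cite{BSU,L}. We need, in addition, to prescribe the supports almost arbitrarily. For this we adapt the recursive idea behind exponentially long paths in linear complementarity problems and the Lasso \cite{F,MY}. We also use the Schwartz--Zippel lemma \cite{S}, and random subset sums in a finite group in the spirit of \cite{ER}.

Section \ref{S-2} fixes the notation and states the problem. Section \ref{S-3} constructs a large family of complementary pairs. The degree bound is proved in Section \ref{S-4} and applied to systems (\ref{lift}) in Section \ref{S-5}. Section \ref{S-6} discusses the scope of the results. Four technical propositions are proved in the appendix.

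\section{Problem statement}\label{S-2}

Let $P=\{1,\dots,p\}$, and let $\mathbb S(p)$ be the space of real symmetric $p\times p$ matrices, with $X\bullet U={\rm trace}(XU)$. For $I\subset P$, we write $X[I]$ for the principal submatrix, $\one_I$ for the indicator vector, and $w(I)=\sum_{g\in I}w_g$. Vectors and matrices indexed by $I$ are extended by zeros when needed. The standard basis vectors are $e_g$, and $\|\cdot\|$ is the Euclidean norm. Put
\begin{gather*}
\cop=\{X\in\mathbb S(p):t^\top Xt\ge0\ \ \forall t\in\R^p_+\},\qquad \cp={\rm cone}\{tt^\top:t\in\R_+^p\},\\
\mathcal C_p=\{(X,U)\in\cop\times\cp:X\bullet U=0\}.
\end{gather*}
A \emph{zero} of $X\in\cop$ is a non-zero $t\ge0$ with $t^\top Xt=0$. It satisfies $Xt\ge0$ and $t_g(Xt)_g=0$ for all $g$. If $(X,U)\in\mathcal C_p$, then $U$ is a sum of matrices $tt^\top$ over zeros of $X$, which gives (\ref{mu}).

\begin{definition}
A pair $(X,U)\in\mathcal C_p$ is \emph{regular} if, up to scaling, $X$ has finitely many zeros $t_s$, and
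\begin{itemize}
\item[a)] $U=\sum_s\lambda_st_st_s^\top$ with all $\lambda_s>0$;
\item[b)] the matrices $t_st_s^\top$ are linearly independent;
\item[c)] $(Xt_s)_g>0$ for all $s$ and all $g\notin\supp t_s$.
\end{itemize}
\end{definition}

Conditions a)--c) are Assumptions j)--jjj) of \cite{K} for a matrix with finitely many zeros.

Let $\mathcal I$ be the ideal generated by $\mu_1,\dots,\mu_p$ in the ring of real polynomials in the entries of $X,U\in\mathbb S(p)$. We ask for the least total degree of a polynomial $f\notin\mathcal I$ that vanishes on $\mathcal C_p$, or merely at all regular pairs.

\section{Auxiliary constructions and results}\label{S-3}

Throughout this section $p$ is sufficiently large. Put $h=\lfloor p/504\rfloor$ and $k=2\lfloor h/4\rfloor$. Partition $P$ into $72h$ \emph{cells}
$$E(\alpha,r,l),\qquad 0\le\alpha\le7,\quad 0\le r\le8,\quad 1\le l\le h,$$
of seven or eight elements each, and number the elements within each cell. We call $\alpha$ the \emph{module} of an element, $l$ its \emph{column}, and its number its \emph{layer}. Let $\Delta$ be the $p\times72h$ matrix whose columns are the indicator vectors of the cells. Let $\bar z$ denote the orthogonal projection of $z\in\R^p$ onto $\ker\Delta^\top$.

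Set
$$S'=\{(\alpha,i,j):1\le\alpha\le7,\ 1\le i,j\le k\},\qquad S=S'\cup\{(0,1,1)\}.$$
The last index will be written simply as $0$. The \emph{label} $L_s$ of $s=(\alpha,i,j)\in S$ consists of the nine cells $E(\alpha,0,i)$ and $E(\alpha,r,j)$, $1\le r\le8$. A \emph{pattern} is a family of sets $P_s\subset P$, $s\in S$, such that the cells contained in $P_s$ are exactly those of $L_s$. Thus $P_s$ meets every other cell in an arbitrary proper subset.

For a pattern, define
$$\mathcal V=\{X\in\mathbb S(p):\det X[P_s]=0\ \ \forall s\in S\}.$$
A point $X\in\mathcal V$ is \emph{simple} if, for each $s$, the kernel of $X[P_s]$ is spanned by one vector $t_s$, and $\supp t_s=P_s$.

\begin{proposition}\label{P-real}
For every pattern there is a non-empty relatively open subset of $\mathcal V$ in which each point $X$ is simple and gives regular pairs $(X,\sum_s\lambda_st_st_s^\top)$ for all $\lambda_s>0$.
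\end{proposition}

\begin{proof}
\emph{Step 1: a matrix indexed by the cells.} Write $u\in\R^{72h}$ as $u=(a_i,b_j)$, where in this step $i$ and $j$ run over the pairs $(\alpha,l)$. Here $a_i\in\R$ corresponds to the cell with $r=0$, and $b_j\in\R^8$ to the cells with $r\ge1$. Each $s\in S$ determines a pair $(i,j)$. For these pairs let $\theta_{ij}=\theta_s\in\R^8$ be a unit vector with positive entries. For the other pairs put $\theta_{ij}=0$. Define a symmetric matrix $A$ by
$$u^\top Au=\sum_ia_i^2+\sum_j\|b_j\|^2+2\sum_{i\ne i'}a_ia_{i'}+2\sum_{j\ne j'}(\one^\top b_j)(\one^\top b_{j'})-2\sum_{i,j}a_i\theta_{ij}^\top b_j,$$
with sums over ordered pairs. For $u\ge0$ this is at least
$$\Big(\sum_ia_i-\sum_j\|b_j\|\Big)^2+\sum_{i\ne i'}a_ia_{i'}+\sum_{j\ne j'}\|b_j\|\|b_{j'}\|+2\sum_{i,j}a_i(\|b_j\|-\theta_{ij}^\top b_j).$$
Hence $A$ is copositive. Up to scaling, its zeros are the vectors $u_s$, $s\in S$, with $a_i=1$, $b_j=\theta_s$ and no other non-zero components. Direct computation shows that $Au_s$ vanishes on $L_s$ and is at least $1$ elsewhere, and that $A[L_s]$ is positive semidefinite of corank one. The matrices $u_su_s^\top$ are linearly independent, since only one of them is non-zero in a given block $(a_i,b_j)$.

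\emph{Step 2: choice of the vectors $\theta_s$.} Let $\sigma_s$ be the value of $Au_s$ when all $\theta_s$ equal $\theta^0=\one/\sqrt8$. Apply Proposition \ref{A-fold} to the data $(P_s,\sigma_s)$. It gives a positive semidefinite $\Pi$ with kernel $\im\Delta$, a subspace $\mathcal W$ of dimension at most $7$, and vectors $y_s,z_s$ with $\omega_s:=\bar z_s-\Pi y_s\in\mathcal W$. Take a linear isometry $\iota$ of $\mathcal W$ into $(\theta^0)^\perp\subset\R^8$, and for small $\eta>0$ set
$$\theta_s=\sqrt{1-\eta^2\|\omega_s\|^2}\;\theta^0+\eta\,\iota\omega_s.$$
From now on $A$ and $u_s$ refer to these vectors. There is $Y^0\in\mathbb S(p)$ such that
$$\Delta^\top Y^0\Delta=A,\qquad \overline{Y^0\Delta u}=\eta^{-1}\iota^*\sum_jb_j\quad\forall u,$$
because these conditions prescribe different blocks with respect to $\im\Delta\oplus\ker\Delta^\top$.

We have $\overline{Y^0\Delta u_s}=\omega_s$ and $\Delta^\top Y^0\Delta u_s\to\sigma_s$ as $\eta\to0$. Hence $Y^0\Delta u_s\to z_s-\Pi y_s$. The linear map $(y,z)\mapsto z-\Pi y$ on $\R^{P_s}\times\R^{P\setminus P_s}$ has image $(\Delta\R^{L_s})^\perp$, and this image contains $Y^0\Delta u_s$. So we can fix a small $\eta$ and perturb $y_s,z_s$ to obtain
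\begin{equation}\label{lcp}
z_s=\Pi y_s+Y^0\Delta u_s,\qquad y_s,z_s\ge0,\quad \supp y_s=P_s,\quad\supp z_s=P\setminus P_s.
\end{equation}

\emph{Step 3: the zeros.} Consider $X=\Pi+\ep Y$ with $(\ep,Y)$ near $(0,Y^0)$. Let $\mathcal N_s$ be the orthogonal complement of $\Delta\R^{L_s}$ in $\R^{P_s}$. The form $X$ is positive definite on $\mathcal N_s$. Hence for $u\in\R^{L_s}$ there is a unique $y\in\mathcal N_s$ with $Y\Delta u+Xy\perp\mathcal N_s$. Note that
\begin{equation}\label{schur}
X(\Delta u+\ep y)=\ep(Y\Delta u+Xy).
\end{equation}
Let $A_s(\ep,Y)u$ be the part of $\Delta^\top(Y\Delta u+Xy)$ indexed by $L_s$. Then $A_s$ is analytic, $\ep A_s$ is the Schur complement of the block $\mathcal N_s$ in $X[P_s]$, and $A_s(0,Y)=(\Delta^\top Y\Delta)[L_s]$.

For $\ep>0$, the condition $X\in\mathcal V$ means that $\det A_s=0$ for all $s$. At $(0,Y^0)$ the gradients of these determinants in $Y$ are positive multiples of the independent matrices $\Delta u_su_s^\top\Delta^\top$. By the implicit function theorem, there are solutions $Y$ tending to $Y^0$ as $\ep\to0$.

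For any solution near $(0,Y^0)$ with $\ep>0$, the matrices $A_s$ and $X[P_s]$ are positive semidefinite of corank one. The kernel of $X[P_s]$ is spanned by $t_s=\Delta u+\ep y$, where $u$ is close to $u_s$. By (\ref{lcp}), $y$ is close to $y_s$ outside the cells of $L_s$. By (\ref{schur}), $Xt_s/\ep$ is close to $z_s$. Thus $t_s>0$ on $P_s$, $Xt_s>0$ outside $P_s$, and the matrices $t_st_s^\top$ are independent.

\emph{Step 4: copositivity.} We claim that for solutions close enough to $(0,Y^0)$, with $\ep>0$, every minimizer $t$ of $t^\top Xt$ on the standard simplex is a multiple of some $t_s$. Suppose there is a sequence of counterexamples with $(\ep,Y)\to(0,Y^0)$. We pass to subsequences without further mention. The optimality conditions read
$$Xt=\nu\one+\ep z,\qquad z\ge0,\quad z^\top t=0,\quad \nu=t^\top Xt\le0.$$
The limit of $t$ lies in $\ker\Pi$, so it equals $\Delta u$ with $u\ge0$. Since $0\ge\nu/\ep\ge t^\top Yt\to u^\top Au$, the vector $u$ is a zero of $A$, and $\nu/\ep\to0$. After multiplying $t,\nu,z$ by a fixed positive number, we have $u=u_s$ for some $s$.

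Now $\Pi t/\ep=z+(\nu/\ep)\one-Yt$. Applying $\Delta^\top$ gives $\Delta^\top z\to Au_s$. Therefore $z$ and $\bar t/\ep$ are bounded. On a cell outside $L_s$ we have $z\ne0$, so $t$ has a zero entry there, and $t/\ep$ is bounded on that cell. On the cells of $L_s$ we have $z=0$.

Let $z^*$ be the limit of $z$. Let $y^*$ be the limit of the vector equal to $\bar t/\ep$ on the cells of $L_s$ and to $t/\ep$ elsewhere. Then $z^*=\Pi y^*+Y^0\Delta u_s$ and $y^{*\top}z^*=0$. With (\ref{lcp}) this gives
$$(y^*-y_s)^\top\Pi(y^*-y_s)=(y^*-y_s)^\top(z^*-z_s)=-y^{*\top}z_s-y_s^\top z^*\le0.$$
Hence $z^*=z_s$, and eventually $\supp t\subset P_s$. By Step 3, $t$ is then a multiple of $t_s$, a contradiction.

The claim shows that $X$ is copositive and has no other zeros. It remains to fix a small $\ep>0$ and let $Y$ vary.
\end{proof}

We next pass from these copositive points of $\mathcal V$ to points at which the kernel vectors are explicit. For $s=(\alpha,i,j)\in S'$, the \emph{key pair} $K_s$ consists of the first elements of $E(\alpha,0,i)$ and $E(\alpha,1,j)$. The key pairs form a complete bipartite graph in each of the modules $1,\dots,7$. A pattern is \emph{admissible} if $P_0$ contains no key pair and, for $s\in S'$, the set $P_s$ contains no key pair other than $K_s$.

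\begin{proposition}\label{P-cont}
Let a polynomial $f$ vanish at all regular pairs. Then $f(X,\sum_s\lambda_st_st_s^\top)=0$ for every admissible pattern, every simple point $X\in\mathcal V$ and all real $\lambda_s$.
\end{proposition}

\begin{proof}
Let $Z$ be the hypersurface $\det X[P_0]=0$ in the complex space of all entries of $X$ except those at key pairs. It is irreducible, since the generic symmetric determinant is irreducible. Let $\mathbb K$ be its function field.

For $s\in S'$ with $K_s=\{g,g'\}$, the minor $\det X[P_s]$ involves just one key entry, $X_{gg'}$. It is quadratic in this entry, with leading coefficient $-\det X[P_s\setminus K_s]$. By the Desnanot--Jacobi identity its discriminant is
$$\mathcal D_s=4\det X[P_s\setminus\{g\}]\,\det X[P_s\setminus\{g'\}].$$

We show that no non-empty product of distinct $\mathcal D_s$ is a square in $\mathbb K$. For $w>0$, the matrix $X(w)=w(P_0)\diag(w)-ww^\top$ gives a smooth point of $Z$, and
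$$\det X(w)[R]=w(P_0)^{|R|-1}\big(w(P_0)-w(R)\big)\prod_{g\in R}w_g.$$
In particular, the leading coefficients above are non-zero in $\mathbb K$. The linear forms $w(P_0)-w(R)$, $R\ne P_0$, are pairwise non-proportional.

Suppose that a product includes $\mathcal D_s$ with $s=(\alpha,i,j)$. Let $R$ be $P_s$ without the first element of $E(\alpha,1,j)$. It contains the cells $E(\alpha,0,i)$ and $E(\alpha,2,j)$, so $\det X[R]$ occurs in the product exactly once. Neither of $R,P_0$ contains the other, so the hyperplane $w(P_0)=w(R)$ meets the positive orthant. The product, evaluated at $X(w)$, vanishes to order one along this hyperplane. But a square root in $\mathbb K$ of a regular function is regular at every smooth point of $Z$, and would force an even order. Thus the product is not a square.

By Kummer theory, the quadratic equations $\det X[P_s]=0$, $s\in S'$, define a field extension of $\mathbb K$ of degree $2^{|S'|}$. So the complex solution set of the equations of $\mathcal V$ has exactly one irreducible component $\mathcal V_*$ that dominates $Z$.

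At a simple point, the gradient of $\det X[P_s]$ is ${\rm adj}\,X[P_s]$, a non-zero multiple of $t_st_s^\top$. Hence the solution set is smooth there and projects locally isomorphically onto $Z$. All simple points therefore lie on $\mathcal V_*$. The set from Proposition \ref{P-real} is an open set of smooth real points of $\mathcal V_*$, so it is Zariski dense in $\mathcal V_*$. The polynomial $f(X,\sum_s\lambda_s\,{\rm adj}\,X[P_s])$ vanishes on this set for $\lambda>0$. Consequently it vanishes on $\mathcal V_*$ for all $\lambda$.
\end{proof}

From now on fix the weights
$$w_g=2^{\max\{0,\,l-k\}}\quad\mbox{for $g$ in column $l$}.$$
The elements of key pairs have weight $1$. For an admissible pattern define
\begin{equation}\label{model}
\begin{gathered}
\kappa=w(P_0),\qquad t_0=\one_{P_0},\\
\tau_s=\tfrac12\big(\kappa-w(P_s\setminus K_s)\big),\qquad t_s=\one_{P_s\setminus K_s}+\tau_s\one_{K_s},\qquad s\in S'.
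\end{gathered}
\end{equation}
Then $w^\top t_s=\kappa$ for all $s$. In Section \ref{S-4} these vectors will appear as kernel vectors at a simple point.

Let $\pr U$ be the vector of off-diagonal entries of a symmetric matrix $U$ at non-key pairs. Let $S^+$ consist of the indices $s=(\alpha,i,j)\in S'$ with $j$ odd, and put $s^*=(\alpha,i,j+1)$. We consider the matrices
\begin{equation}\label{U}
U=\lambda_0t_0t_0^\top+\sum_{s\in S^+}\lambda_s\big(t_st_s^\top-t_{s^*}t_{s^*}^\top\big).
\end{equation}

To vary $U$ while keeping $\kappa$ and $\tau$ fixed, we use moves. A \emph{move} is a non-zero vector $\delta\in\{0,\pm1\}^p$ with $w^\top\delta=0$ whose support has at most three elements, lies within two adjacent columns, and contains no key pair. The number of moves within two given adjacent columns is at most an absolute constant $M$.

For $I\subset P$, let $N(I)$ consist of $I$ and all elements that form a key pair with an element of $I$. Write $N(\delta)=N(\supp\delta)$. Over the field $\F=\F_\ell$, where $\ell$ is an odd prime, define
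\begin{equation}\label{Ad}
\begin{gathered}
\mathcal A_\delta=\{v\in\F^p:\ v=1\mbox{ on }\supp\delta,\ \ v=0\mbox{ on }N(\delta)\setminus\supp\delta,\ \ w^\top v=2\kappa\},\\
V_\delta={\rm span}\,\mathcal A_\delta.
\end{gathered}
\end{equation}

\begin{proposition}\label{P-dense}
There is an absolute constant $\gamma>0$ with the following property for all sufficiently large $p$. No non-zero real polynomial of degree at most $2^{\gamma p}/16$ vanishes at all the points
\begin{equation}\label{points}
\big(\kappa,\ (\tau_s)_{s\in S'},\ (\lambda_s)_{s\in S^+},\ \pr U\big)
\end{equation}
obtained from (\ref{model}), (\ref{U}) with admissible patterns and integers $\lambda_0$, $\lambda_s$.
\end{proposition}

\begin{proof}
Put $d=\lfloor\gamma p\rfloor$. We take $\gamma$ so small that $d\le h-k$; a second restriction appears in Step 3. Choose a prime $\ell$ with $2^d<\ell<2^{d+1}$.

Suppose that $F(\kappa,\tau,\lambda,q)$ is such a polynomial. The points (\ref{points}) have coordinates in $\mathbb Z[1/2]$, so we may take $F$ with coprime integer coefficients. Its reduction modulo $\ell$ is non-zero and vanishes at the reductions of these points. We now work over $\F=\F_\ell$.

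\emph{Step 1: a random pattern.} A \emph{free set for module $\alpha$} is obtained from $P$ by deleting module $\alpha$, one of the layers $1,\dots,7$, and one side of each of the seven bipartite graphs of key pairs. There are at most $7\cdot2^7$ such sets. A free set contains no cell and no key pair, and it has at least four elements in every column. Any set of at most six elements containing no key pair lies in a free set for some module $\alpha\in\{1,\dots,7\}$.

Let $P_0$ consist of the cells of $L_0$ and a uniformly random subset of a fixed free set for module $0$. We call this free set the background of $P_0$. For each $s\in S^+$, independently, make the following uniform choices.
\begin{itemize}
\item Choose a free set $H$ for the module of $s$.
\item Choose one of the two partitions of the columns into consecutive pairs, with possible singletons at the ends.
\item In each part choose either no move, or one of the moves supported in $H$ and in that part. The chosen moves are \emph{active for $s$}. The elements of $H$ outside their supports form the \emph{background}.
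\item Choose two independent subsets of the background, one for $P_s$ and one for $P_{s^*}$, and choose $\lambda_s\in\F$.
\end{itemize}
Let $P_s$ consist of the cells of $L_s$, its subset of the background, and the positions of the entries $-1$ of the active moves. Define $P_{s^*}$ in the same way with $L_{s^*}$ and the entries $+1$. The pattern is admissible. The vector $v_s=t_s+t_{s^*}$ belongs to $\mathcal A_\delta$ for every move $\delta$ active for $s$.

\emph{Step 2: the coordinates $\kappa,\tau,\lambda$.} Let $F_1(\kappa,\tau,\lambda)$ be a non-zero coefficient of $F$ as a polynomial in $q$. Put $F_2=F_1\,\kappa\prod_g(\kappa-w_g)$. For large $p$, its degree is at most $2^d/4$.

Active moves occupy at most three elements of a column. So for each $s\in S$ we can select a background element in each of the columns $k+1,\dots,k+d$. Condition on everything except the membership of these elements in $P_s$ and the numbers $\lambda_s$. Then $\kappa$, the numbers $\kappa-2\tau_s=w(P_s\setminus K_s)$, and the $\lambda_s$ are independent. Each is uniform on a subset of $\F$ of size at least $2^d$. By the Schwartz--Zippel lemma, $F_2=0$ with probability at most $1/4$.

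\emph{Step 3: subset sums.} Condition on a set $P_0$ with $\kappa\prod_g(\kappa-w_g)\ne0$. Fix a move $\delta$ and a non-zero linear functional $\xi$ on $V_\delta$. We claim that for at least $k^2/2$ indices $s\in S^+$,
\begin{equation}\label{prob}
\Pr\big(\delta\mbox{ is active for }s\mbox{ and }\xi(v_s)\ne0\big)\ge c_0:=\big(7\cdot2^{11}(M+1)^3\big)^{-1}.
\end{equation}

If $\xi$ is constant on $\mathcal A_\delta$, the constant is non-zero, and we put $\delta'=0$. Otherwise Proposition \ref{A-moves} gives a move $\delta'$ supported outside $N(\delta)$ with $\xi(\delta')\ne0$. In both cases the union of the two supports lies in a free set for some module $\alpha\ge1$.

Consider any of the $k^2/2$ indices $s\in S^+$ in this module. With probability at least $8c_0$ we choose this free set, a partition with $\delta$ in one part, the move $\delta$ in that part, and no move in the at most two other parts meeting $\supp\delta'$. This proves (\ref{prob}) if $\delta'=0$. If $\delta'\ne0$, its support is now in the background. Condition on everything except $P_s\cap\supp\delta'$. Two of the at most eight equally likely values of this intersection give vectors $v_s$ that differ by $\delta'$. At least one of them has $\xi(v_s)\ne0$, and (\ref{prob}) follows.

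Define
$$\Phi=\sum_\delta\ \sum_{0\ne\xi\in V_\delta^*}\ \prod_{s:\ \delta\ {\rm active\ for}\ s}\Big|\cos\frac{\pi\lambda_s\xi(v_s)}{\ell}\Big|.$$
If $\xi(v_s)\ne0$, the mean of the corresponding factor over $\lambda_s$ is at most $2^{-1/2}<3/4$. By independence and (\ref{prob}),
$${\rm E}\,\Phi\le Mh\,\ell^p(1-c_0/4)^{k^2/2}.$$
For large $p$ we have $k\ge p/1100$ and $\ell^p\le2^{\gamma p^2+p}$. Hence ${\rm E}\,\Phi\le1/4$ if $\gamma$ is a small enough absolute constant and $p$ is large.

Together with Step 2, this shows that some outcome has $F_2\ne0$ and $\Phi<1$. Fix it. For a move $\delta$ and numbers $\ep_{s\delta}\in\{0,1\}$ put
$$v(\delta)=\sum_{s:\ \delta\ {\rm active\ for}\ s}\ep_{s\delta}\lambda_sv_s.$$
For independent uniform $\ep_{s\delta}$, Fourier inversion on $V_\delta$ shows that $v(\delta)$ takes each value in $V_\delta$ with probability at least $(1-\Phi)/|V_\delta|>0$. Different moves use different numbers $\ep_{s\delta}$. So all the vectors $v(\delta)\in V_\delta$ can be prescribed simultaneously.

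\emph{Step 4: switching.} Whenever $\ep_{s\delta}=1$, exchange the intersections of $P_s$ and $P_{s^*}$ with $\supp\delta$. The new pattern is admissible and has the same $\kappa$ and $\tau$. The vectors $t_s$ and $t_{s^*}$ become $t_s+y$ and $t_{s^*}-y$, where $y=\sum_\delta\ep_{s\delta}\delta$. The terms $yy^\top$ cancel in (\ref{U}), so $U$ changes by
$$\sum_\delta\big(v(\delta)\delta^\top+\delta v(\delta)^\top\big).$$
We may also vary $\lambda_0$. By Proposition \ref{A-span}, $\pr U$ then takes every possible value over $\F$. Thus $F(\kappa,\tau,\lambda,\cdot)$ vanishes at every point over $\F$. This is impossible, since it is a non-zero polynomial of degree less than $\ell$.
\end{proof}

\section{The least degree of a new complementarity equation}\label{S-4}

\begin{theorem}\label{T-main}
There are absolute constants $c>0$ and $p_0$ such that, for $p\ge p_0$, every real polynomial $f(X,U)$ of degree at most $2^{cp}$ that vanishes at all regular pairs belongs to $\mathcal I$.
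\end{theorem}

\begin{proof}
Let $f\notin\mathcal I$ have degree $D\ge1$ and vanish at all regular pairs. In $(\prod_gX_{gg})^Df$, replace each product $X_{gg}U_{gg}$ by $-\sum_{a\ne g}X_{ga}U_{ga}$ until no diagonal entry of $U$ remains. This does not change the class modulo $\mathcal I$. The result $f_1$ has degree at most $D_1=(p+1)D$ and vanishes at all regular pairs. It is non-zero by Proposition \ref{A-ideal}.

For $K_s=\{g,g'\}$ let $B_s=e_ge_{g'}^\top+e_{g'}e_g^\top$, and consider
$$X(\kappa,x)=\kappa\diag(w)+\sum_{s\in S'}x_sB_s-ww^\top.$$
Choose $B\in\mathbb S(p)$ such that $f_1(X(\kappa,x)+\ep B,U)$ is a non-zero polynomial in $\ep,\kappa,x,U$. Let $f_2(\kappa,x,U)\ne0$ be the coefficient of the lowest power of $\ep$ that occurs in it.

Take an admissible pattern for which the numbers (\ref{model}) satisfy $\tau_s\notin\{0,1/2\}$ for all $s\in S'$. Set $x_s=\kappa(1/\tau_s-1)$ and $Q=X(\kappa,x)+ww^\top$. Each $Q[P_s]$ is diagonal except for at most one $2\times2$ block, whose determinant is $\kappa^2-x_s^2\ne0$. Moreover, $Qt_s=\kappa w$ on $P_s$ and $w^\top t_s=\kappa$. Hence $X(\kappa,x)$ is a simple point of $\mathcal V$ with kernel vectors (\ref{model}).

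At this point the Jacobian of $(\det X[P_s])_{s\in S}$ with respect to $(\kappa,x)$ is triangular and non-singular. Indeed,
$$t_0^\top\diag(w)t_0=\kappa,\qquad t_s^\top B_st_s=2\tau_s^2,\qquad t_{s'}^\top B_st_{s'}=0\quad(s'\ne s).$$
By the implicit function theorem, there are simple points $X(\kappa(\ep),x(\ep))+\ep B$ of $\mathcal V$ with $(\kappa(\ep),x(\ep))\to(\kappa,x)$, and their kernel vectors tend to $t_s$. Apply Proposition \ref{P-cont} to $f_1$ at these points, divide by the lowest power of $\ep$, and let $\ep\to0$. We obtain
\begin{equation}\label{f2}
f_2\Big(\kappa,x,\sum_{s\in S}\lambda_st_st_s^\top\Big)=0\qquad\forall\lambda\in\R^S.
\end{equation}

The entry of the last matrix at $K_s$ is $\lambda_s\tau_s^2$. In $f_2$, substitute this expression for the entry of $U$ at $K_s$, and substitute $\kappa(1/\tau_s-1)$ for $x_s$. This change of variables is birational. Multiplying by $\prod_{s\in S'}\tau_s^{D_1+1}(2\tau_s-1)$, we get a non-zero polynomial
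$$f_3\big(\kappa,\tau,(\lambda_s)_{s\in S'},\pr U\big),\qquad \deg f_3\le3D_1+|S'|(D_1+2)\le p^3D.$$
It vanishes at $U=\sum_s\lambda_st_st_s^\top$ for every admissible pattern and all real $\lambda$. If some $\tau_s$ is $0$ or $1/2$, this is due to the extra factor; otherwise it follows from (\ref{f2}).

Now, successively for each $s\in S^+$, divide by the highest power of $\lambda_s+\lambda_{s^*}$ that divides the polynomial, and then set $\lambda_{s^*}=-\lambda_s$. The polynomial stays non-zero. For a fixed pattern its vanishing is a polynomial identity in $\lambda$, so the vanishing survives both operations. We end with a non-zero polynomial of degree at most $p^3D$ that vanishes at all the points (\ref{points}). Proposition \ref{P-dense} gives $p^3D>2^{\gamma p}/16$. The theorem follows with $c=\gamma/2$.
\end{proof}

\begin{theorem}\label{T-up}
For $p\ge3$, the polynomial
$$(XUX)_{12}\prod_{\emptyset\ne I\subset\{3,\dots,p\}}\det X[I]$$
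has degree $3+(p-2)2^{p-3}$, vanishes on $\mathcal C_p$, and does not belong to $\mathcal I$. Consequently, the least degree of a polynomial outside $\mathcal I$ that vanishes on $\mathcal C_p$ is $2^{\Theta(p)}$ as $p\to\infty$.
\end{theorem}

\begin{proof}
Let $(X,U)\in\mathcal C_p$ and $(XUX)_{12}\ne0$. Then some zero $t$ of $X$ has $(Xt)_1(Xt)_2\ne0$. Its support $I$ avoids $1$ and $2$, and $X[I]$ is singular. So the polynomial vanishes on $\mathcal C_p$.

If $X$ is the identity matrix and $U=e_1e_2^\top+e_2e_1^\top$, then all $\mu_g$ vanish and the polynomial equals $1$. So it is not in $\mathcal I$. The lower bound is Theorem \ref{T-main}.
\end{proof}

In particular, for $p\ge p_0$, any family of identities of degree at most $2^{cp}$ has a Jacobian of rank at most $p$ at every point of $\mathcal C_p$. A non-singular system of defining equations would need rank $p(p+1)/2$.

\section{Bi-linear systems with an extended set of variables}\label{S-5}

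Consider a system (\ref{lift}) in which $\Omega(X)$ has any number of rows and entries affine in $X$, and $L:\R^m\to\mathbb S(p)$ is linear. Let $\Sigma$ be the set of pairs $(X,U)\in\mathbb S(p)\times\mathbb S(p)$ for which it has a solution $W$.

\begin{theorem}\label{T-lift}
{\rm i)} Let $p\ge p_0$ and $m+1\le2^{cp}$, and suppose that $\Sigma$ contains all regular pairs. Then, for $X$ outside a proper algebraic subset of $\mathbb S(p)$, every pair $(X,U)$ satisfying (\ref{mu}) belongs to $\Sigma$. In particular, $\dim\Sigma\ge2n-p$.

{\rm ii)} For every $p$ there is a system (\ref{lift}) with $m=p(p+3)2^{p-3}$ such that $\mathcal C_p\subset\Sigma$ and $\dim\Sigma=n$.
\end{theorem}

\begin{proof}
i) Let $\rho\le m$ be the largest rank of the first block column of
$$\begin{pmatrix}\Omega(X)&0\\ L&U\end{pmatrix},$$
where $U$ is written as a vector. The minors of order $\rho+1$ of this matrix vanish on $\Sigma$ and have degree at most $m+1$. By Theorem \ref{T-main} they lie in $\mathcal I$. Hence, whenever the first block column has rank $\rho$ and (\ref{mu}) holds, the last column lies in its span.

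ii) Use a block for every non-empty $I\subset P$:
$$X[I]W_I=0,\qquad W_I\in\mathbb S(|I|),\qquad U=\sum_IW_I.$$
The number of variables is $\sum_I|I|(|I|+1)/2=p(p+3)2^{p-3}$. Grouping the zeros in a decomposition of $U$ by their supports shows that $\mathcal C_p\subset\Sigma$.

Partition $\mathbb S(p)$ into finitely many semialgebraic manifolds on each of which all $X[I]$ have constant rank. If $\dot X$ is tangent to such a manifold at $X$, then $v^\top\dot X[I]v=0$ for all $v\in\ker X[I]$. Hence $\dot X\bullet U=0$ for $(X,U)\in\Sigma$. So $\Sigma$ lies in a finite union of normal bundles, each of dimension $n$. It also contains all the pairs $(X,0)$.
\end{proof}

\section{Some comments on the assumptions}\label{S-6}

\emph{Non-degeneracy.} The lower bounds use only regular pairs. They therefore remain true if one discards every pair that violates Assumptions j)--jjj). Each remaining pair has a local system with at most $n^2$ auxiliary variables by \cite{K}. The exponential cost comes from asking one system to hold at all of them.

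\emph{Linearity in $W$.} This cannot be dropped from Theorem \ref{T-lift}. Consider the quadratic system
$$U=TT^\top,\qquad T_{gs}(XT)_{gs}=0\quad\forall g,s,\qquad T\in\R^{p\times n}.$$
By Carath\'eodory's theorem it is solvable at every point of $\mathcal C_p$. Yet it forces $U=0$ whenever all principal minors of $X$ are non-zero.

\emph{The constants.} Our proof gives a very small $c$ and a very large $p_0$. It says nothing about matrices of small order, and it does not decide whether the least degree in Theorem \ref{T-up} is $2^{p-o(p)}$.

\section{Conclusion}

For large $p$, the $p$ bi-linear identities of the copositive cone generate all its complementarity identities up to degree $2^{cp}$, while a new identity exists in degree $O(p2^p)$. Auxiliary variables that enter linearly do not remove this obstruction unless there are exponentially many of them. Thus the local defining equations of \cite{K} cannot be merged into one system of the same form and of subexponential size, even on the pairs for which they were derived. The exact base of the exponent remains to be found.

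\appendix
\section{Proofs of auxiliary statements}

The first proposition adds one cell at a time, much as \cite{MY} adds one variable at a time to a Lasso problem.

\begin{proposition}\label{A-fold}
Let finitely many sets $P_s\subset P$ and vectors $\sigma_s\in\R^{72h}_+$ be given, where $\sigma_s$ vanishes exactly at the cells contained in $P_s$. Then there are a positive semidefinite matrix $\Pi$ with $\ker\Pi=\im\Delta$, a subspace $\mathcal W\subset\ker\Delta^\top$ with $\dim\mathcal W\le7$, and vectors $y_s,z_s\ge0$ such that
$$\supp y_s=P_s,\quad\supp z_s=P\setminus P_s,\quad\Delta^\top z_s=\sigma_s,\quad\bar z_s-\Pi y_s\in\mathcal W.$$
\end{proposition}

\begin{proof}
Start with no cells and add them in order of non-decreasing size. After a cell $E$ has been added, we shall have $\dim\mathcal W=|E|-1$.

Suppose that $\Pi,\mathcal W,y_s,z_s$ have been constructed on the cells preceding $E$. Let $J$ be the orthogonal projection of $\R^E$ onto the vectors with zero sum. Choose a linear surjection $G:\R^E\to\mathcal W$ with $G=GJ$, and write $\bar z_s-\Pi y_s=G\vartheta_s$ with $\vartheta_s\in\im J$. By scaling $G$ we can make all $\vartheta_s$ as small as we wish.

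If $E\subset P_s$, put $\beta_s=1$. Otherwise choose $\beta_s$ so that the entries of $\vartheta_s+\beta_s\one$ on $E\setminus P_s$ sum to $(\sigma_s)_E>0$. For small $\vartheta_s$, the vector $\vartheta_s+\beta_s\one$ is positive. Split it as $y_s^E+z_s^E$, with supports $E\cap P_s$ and $E\setminus P_s$. Then $Jy_s^E+Jz_s^E=\vartheta_s$.

Multiply $\Pi$ by a large number and divide all $y_s$ by the same number. Since $\im G\subset\im\Pi$, we may thus assume that $\Pi-2GG^\top$ is positive semidefinite with the same kernel as $\Pi$. Put
$$\Pi'=\begin{pmatrix}\Pi+2GG^\top&2G\\2G^\top&J\end{pmatrix},\qquad\mathcal W'=\{(G\omega,\omega):\omega\in\im J\}.$$
The quadratic form of $\Pi'$ is $y^\top(\Pi-2GG^\top)y+\|2G^\top y+Jy^E\|^2$. So $\Pi'$ is positive semidefinite and has the required kernel.

Let $y'_s=(y_s,y_s^E)$ and $z'_s=(z_s,z_s^E)$. The second block of $\bar z'_s-\Pi'y'_s$ is $\omega=Jz_s^E-Jy_s^E-2G^\top y_s$. The first block is
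$$G(\vartheta_s-2G^\top y_s-2Jy_s^E)=G\omega.$$
This completes the induction.
\end{proof}

\begin{proposition}\label{A-moves}
Let $I\subset P$ and $|I|\le3$. The moves supported outside $N(I)$ span the space $\{v\in\F^p:\ w^\top v=0,\ v=0\mbox{ on }N(I)\}$.
\end{proposition}

\begin{proof}
Call an element \emph{plain} if it lies in no key pair. Every column has at least two plain elements outside $N(I)$. Let $\xi$ be orthogonal to all the moves in question, and consider only elements outside $N(I)$.

The moves $e_g-e_a$, with $a$ plain and in the column of $g$, show that $\xi$ is constant on each column. Adjacent columns are joined by a move $e_a-e_b$ or $e_a+e_{a'}-e_b$ on plain elements, according to whether their weights are equal or not. Hence $\xi$ is a multiple of $w$ outside $N(I)$, which proves the claim.
\end{proof}

\begin{proposition}\label{A-span}
Let $P_0$ contain no key pair, and let $\kappa=w(P_0)$ satisfy $\kappa\prod_g(\kappa-w_g)\ne0$ in $\F$. Then the vector $\pr(t_0t_0^\top)$ and the vectors $\pr(v\delta^\top+\delta v^\top)$, where $\delta$ is a move and $v\in V_\delta$, span the whole range of $\pr$ over $\F$.
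\end{proposition}

\begin{proof}
Let $Y$ be a symmetric matrix over $\F$ that vanishes on the diagonal and at the key pairs. Suppose that $t_0^\top Yt_0=0$, and that $v^\top Y\delta=0$ for all moves $\delta$ and all $v\in V_\delta$. We must show that $Y=0$.

Put $R_{ag}=Y_{ag}/(w_aw_g)$ for non-key pairs $a\ne g$. If $\delta$ is supported outside $N(\{a,b\})$, then $e_a/w_a-e_b/w_b\in V_\delta$ by (\ref{Ad}). By Proposition \ref{A-moves},
\begin{equation}\label{diff}
R_{ag}-R_{bg}\ \mbox{ does not depend on }g\notin N(\{a,b\}).
\end{equation}

Fix three plain elements $o,o',o''$. Since $\ell$ is odd, there are numbers $\beta_g$ such that $R'_{ag}=R_{ag}-\beta_a-\beta_g$ satisfies $R'_{o'o''}=0$ and $R'_{og}=0$ for all $g\ne o$. Property (\ref{diff}) also holds for $R'$. Taking $b=o$, we see that for $a\ne o$ the value $R'_{ag}$ does not depend on $g\notin N(\{a,o\})$. For $a=o'$ this value is $R'_{o'o''}=0$. For any other $a$ it is $R'_{ao'}=0$. Thus
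$$Y_{ag}=w_aw_g(\beta_a+\beta_g)\quad\mbox{for all non-key pairs }a\ne g.$$

For $v\in\mathcal A_\delta$, the equalities $w^\top\delta=0$ and $w^\top v=2\kappa$ now give
$$0=v^\top Y\delta=2\sum_g\delta_gw_g\beta_g(\kappa-w_g).$$
By Proposition \ref{A-moves} with $I=\emptyset$, the product $\beta_g(\kappa-w_g)$ has the same value $\beta$ for all $g$. Finally,
$$0=t_0^\top Yt_0=2\sum_{g\in P_0}w_g\beta_g(\kappa-w_g)=2\beta\kappa.$$
Hence $\beta=0$, all $\beta_g$ vanish, and $Y=0$.
\end{proof}

\begin{proposition}\label{A-ideal}
Let $p\ge2$ and $g\in P$. If $X_{gg}f\in\mathcal I$, then $f\in\mathcal I$.
\end{proposition}

\begin{proof}
Fix $b\ne g$. Take a lexicographic order in which the variables $U_{aa}$, $a\ne g$, come first and are followed by $U_{gb}$. The leading monomials of the generators of $\mathcal I$ are $X_{aa}U_{aa}$, $a\ne g$, and $X_{gb}U_{gb}$. They are pairwise coprime, so the generators form a Gr\"obner basis. None of these monomials involves $X_{gg}$. Therefore the normal form of $X_{gg}f$ is $X_{gg}$ times the normal form of $f$, and the claim follows.
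\end{proof}

\end{document}
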